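\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{array}
\usepackage{times}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\mh}{\widehat{\boldsymbol\mu}}
\newcommand{\hh}{\widehat h}
\newcommand{\oo}{\mathcal{O}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\sr}{{\tt SAR}}
\newcommand{\ns}{{\tt NSAR}}
\newcommand{\tz}{{\tt TSZ}}
\providecommand{\abs}[1]{\left\vert#1\right\vert}
\providecommand{\ex}[1]{\exp\left(#1\right)}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}

\begin{document}

\title{\LARGE \bf Trimmed Sequential Zooming and the Price of Adaptation\\ for Identification of Top Arms in Stochastic Bandits}
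\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the identification of the best $M$ out of $K$ arms with a budget of $T$ pulls. A player who knows the complexity $H$ of the instance can attain an error exponent of order $T/H$. Without this knowledge a factor $\log K$ is lost in the worst case, and nonlinear budget allocations recover it only when they are tuned to the environment. We determine the loss instance by instance, up to universal constants. It is an explicit index $\Lambda\le 2+\log K$, in which the contribution of each arm is divided by the number of competitive arms on the \emph{less populated side} of the boundary. Given only a number $B$, our algorithm errs with probability at most $e^{-B/H}$ whenever $H\le B$, using $\oo(B\Lambda+H\log K)$ pulls. Any algorithm with this guarantee needs $\Omega(B\Lambda)-\oo(B)$ pulls on every Bernoulli instance with means in $[1/3,2/3]$. When the top arms have similar means, we show that the fixed-budget price of adaptation is exactly of order $1+(\log K)/M$, whereas every nonlinear schedule of accepts and rejects pays order $\log(K/M)$. The logarithm also disappears for means drawn from any log-concave density, once $\min\{M,K-M\}\ge\log K$.
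\end{abstract}

\section{Introduction}
In a stochastic Multi-Armed Bandit (MAB), a player samples $K$ unknown reward distributions, called arms, one pull at a time. In pure exploration the player is judged only by a final recommendation. We consider $M$-best-arm identification in the {\it fixed-budget} setting \cite{audibert,bubeck}, where the player must name the $M$ arms with the largest means after $T$ pulls.

The usual measure of difficulty is $H$, the sum of the inverse squared gaps. If the player is told $H$, an error exponent of order $T/H$ is attainable \cite{gabillon}. Otherwise the budget has to be split among rounds before one knows which round is the hard one. Successive Accepts and Rejects (\sr) \cite{bubeck} hedges over all possibilities and loses a factor $\log K$, which is unavoidable in the worst case \cite{carpentier}. Shahrampour and Tarokh \cite{nsar} proposed Nonlinear Sequential Accepts and Rejects (\ns), whose schedule has an exponent $p$. They exhibited two environments, both with top arms of similar means, in which a suitable $p$ removes the logarithm. The two environments call for different values of $p$, and they left open how to fit the allocation to the environment adaptively.

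In this paper, we ask on which instances adaptation has a cost, and how large that cost is. The answer involves a quantity that has no counterpart for $M=1$. When many arms lie close to the boundary on {\it both} sides, the boundary cannot be misplaced unless many arms mislead the player at once. It can then be located with few pulls, and most of the budget can wait until the difficulty of the instance is known. We capture this effect by an index $\Lambda$ and prove three kinds of results.

First, we give an algorithm, Trimmed Sequential Zooming (\tz), that matches the error of a player who knows $H$ using $\oo(\Lambda)$ times that player's budget. Second, we prove that the factor $\Lambda$ is necessary on each instance, and not only in the worst case. Third, we derive tight fixed-budget bounds. In particular, the similarity of the top arms assumed in \cite{nsar} already makes adaptation free when $M\ge\log K$, whatever the other arms are. No choice of $p$ achieves this.

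\subsection{Related Work}
Elimination with fixed schedules was developed in \cite{audibert,karnin,bubeck,nse,nsar}, and adaptive phase lengths were studied in \cite{wang}. For the fixed-confidence problem, see \cite{lucb,kaufmann}. The reduction of \cite{balagopalan} converts fixed-confidence algorithms to fixed-budget ones at a logarithmic cost.

The price of adaptation has mainly been studied for $M=1$. Carpentier and Locatelli \cite{carpentier} proved the $\log K$ lower bound, and further impossibility results appear in \cite{degenne,goldberger}. Komiyama et al.\ \cite{kth,kjh} described minimax exponents by a game and gave tracking algorithms for it. Khair and Komiyama \cite{khair} showed that, for Gaussian arms, an optimized fixed schedule attains the optimal worst-case exponent, normalized by $H$, as $K\to\infty$. For $M=1$, our index is of the same order as the quantity $h^*$ of \cite{carpentier} and the normalizing factor of the allocation in \cite{kjh}. Our lower bounds extend the arm-flipping argument of \cite{carpentier}. The discount by the less populated side, and an algorithm that earns it, are to our knowledge new.

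Locatelli et al.\ \cite{apt} proved that no logarithm is lost when arms are compared with a {\it known} threshold. We use their sampling index around a threshold that has to be learned. Zhao et al.\ \cite{zhao} showed that having many good arms makes it easier to find one of them. Trimming order statistics to tolerate a few faulty inputs is a classical device; see, e.g., \cite{dolev}.

\section{Preliminaries}
{\bf Notation:} We write $[K]:=\{1,\ldots,K\}$, $x\vee y:=\max\{x,y\}$, and $M_*:=\min\{M,K-M\}$. Logarithms are natural unless a base is shown. The relative entropy between Bernoulli laws is $\kl(\cdot,\cdot)$. The constants in $\oo$, $\Omega$, and $\Theta$ are universal.

\subsection{Problem Statement}
Let $1\le M<K$. Arm $i$ produces i.i.d.\ rewards in $[0,1]$ with mean $\mu_i$, independently of the other arms. For the analysis we label the arms so that
$$\mu_1\ge\cdots\ge\mu_M>\mu_{M+1}\ge\cdots\ge\mu_K .$$
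The player does not know this order. We call the arms in $[M]$ {\it top} arms and the others {\it bottom} arms. The gaps and the complexity are
\begin{align}\label{gaps}
\Delta_i:=\begin{cases}\mu_i-\mu_{M+1},& i\le M\\ \mu_M-\mu_i,& i>M,\end{cases}
\qquad H:=\sum_{i=1}^K\frac1{\Delta_i^{2}}.
\end{align}
The sorted gaps are $\Delta_{(1)}\le\cdots\le\Delta_{(K)}$, and the smallest is $g:=\mu_M-\mu_{M+1}$. Note that $H\ge K$ and $H\ge 2/g^2$.

An algorithm, possibly randomized, makes an almost surely finite number $\T$ of pulls and outputs a set $\J$. It errs if $\J$ is not the set of top arms. It has {\it budget} $T$ if $\T\le T$ always. It is {\it $B$-calibrated} if
$$\PP(\text{error})\le e^{-B/H}\quad\text{on every instance with } H\le B .$$
Up to a constant and a polynomial prefactor, this is the guarantee that a player who knows $H$ obtains from $B$ pulls \cite{gabillon}. The {\it price of adaptation} of a class of instances is the infimum of all $z$ with the following property: for some $A$ and every $T$, an algorithm with budget $T$ has error at most $A\ex{-T/(zH)}$ throughout the class.

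\begin{problem}
{\it How many pulls does a $B$-calibrated algorithm need on a given instance, and which environments have a bounded price of adaptation?}
\end{problem}

\begin{table*}[t!]
\caption{Order of the budget that suffices for error probability $\delta\le 1/e$. The index $\Lambda\le2+\log K$ is defined in \eqref{index}.}
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
\sr~\cite{bubeck} & \ns~\cite{nsar} & \tz, given $z\ge\Lambda$ & \tz, no side information\\
\hline
$H(1)\log K\,\log\frac K\delta$ & $H(p)\,C_p\log\frac K\delta$ & $H\left(z\log\frac1\delta+\log K\right)$ & $H\Lambda\log^2(2\Lambda)\log\frac K\delta$\\
\hline
\end{tabular}
\end{center}\label{table1}
\end{table*}

\subsection{Previous Performance Guarantees and Our Result}
Let $C_p:=2^{-p}+\sum_{k=2}^Kk^{-p}$ and $w_k:=1/(C_pk^p)$. When $k$ arms are active, \ns~brings each of them to $\lceil (T-K)w_k\rceil$ pulls. It computes the empirical version of the gaps \eqref{gaps} among the active arms, with $M$ reduced by the number of arms accepted so far. The arm with the largest empirical gap is then accepted or rejected, according to its side. The case $p=1$ is \sr. With $H(p):=\max_{k\ge2}k^p\Delta_{(k)}^{-2}$, the error is at most \cite{nsar}
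\begin{align}\label{nsbound}
2K^2\ex{-\frac{T-K}{8C_pH(p)}} .
\end{align}
Since $\Delta_{(1)}=\Delta_{(2)}$, we always have $H\le C_pH(p)$. (The order $H\log(H/\delta)$ listed for {\tt AT-LUCB} in \cite[Table II]{nsar} cannot hold for all $\delta$, in view of \cite{carpentier}.)

These guarantees depend only on the sorted gaps. Ours also depends on the side to which each gap belongs. For $x>0$, define
\begin{align*}
a(x)&:=\abs{\{i\le M:\Delta_i\le x\}},\\
b(x)&:=\abs{\{i> M:\Delta_i\le x\}},\\
m(x)&:=\min\{a(x),b(x)\},\\
h(x)&:=\textstyle\sum_{i=1}^K(x\vee\Delta_i)^{-2},\qquad \kappa(x):=x^2h(x).
\end{align*}
Here $h(x)\le H$ is the complexity visible at resolution $x$, and it is nonincreasing. The function $\kappa(x)=\sum_i\min\{1,x^2/\Delta_i^2\}$ is a smoothed count of the competitive arms. It is nondecreasing, and $\kappa(\Delta_{(k)})\ge k$. The {\it adaptation index} is
\begin{align}\label{index}
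\Lambda:=1+\sum_{i=1}^K\frac{1}{m(\Delta_i)\,\kappa(\Delta_i)} .
\end{align}
As $m(x)\ge1$ for $x\ge g$, it satisfies
\begin{align}\label{indexbound}
1<\Lambda\le1+\sum_{k=1}^K\frac1{k\,m(\Delta_{(k)})}\le2+\log K .
\end{align}

Our main result, Theorems \ref{upper} and \ref{lower} together, is the following. For every Bernoulli instance with means in $[1/3,2/3]$ and every $B\ge(400\vee\log K)H$,
\begin{align}\label{main}
B+\inf_{B\text{-calibrated algorithms}}\E[\T]=\Theta(B\Lambda),
\end{align}
and a single algorithm attains this order on all instances. The term $B$ on the left is the budget of the player who knows $H$. Table \ref{table1} lists the resulting fixed-budget guarantees.

\begin{figure*}
\begin{center}
\fbox{\begin{minipage}[t]{16cm}
{\bf \large Trimmed Sequential Zooming}\\[4pt]
{\bf Input:} $B\ge K$.\\[3pt]
{\bf Initialize:} center $c=1/2$, radius $x=1/2$, complexity estimate $\hh=K$, and trimming level $r=$ the largest of $1,2,4,\ldots$ with $2r-1\le M_*$. Pull every arm $n_0=\lceil B/K\rceil$ times. Below, $\N_i$ is the current number of pulls of arm $i$ and $\mh_i$ is the average of all its rewards.\\[3pt]
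At each round:
\begin{itemize}
\item[(1)] Set $\ell=17^2\big(2B/(r\hh)+4\log K\big)$.
\item[(2)] For each $i\in[K]$: while $\N_i\,(x+\abs{\mh_i-c})^2<\ell$, double $\N_i$ by pulling arm $i$.
\item[(3)] Update $\hh=\sum_{i=1}^K(x+\abs{\mh_i-c})^{-2}$. Let $U$ be the $(M+2-2r)$-th largest and $V$ the $(M-1+2r)$-th largest empirical mean.
\item[(4)] If $U-V\le 3x/4$, {\it zoom}: set $c=(U+V)/2$ and halve $x$.
\item[(5)] Otherwise, halve $r$ if $r>1$, and stop if $r=1$.
\end{itemize}
{\bf Output:} the $M$ arms with the largest empirical means.\\[3pt]
{\bf Safeguard:} abort, which counts as an error, rather than exceed $2C_0B(1+\log K)$ pulls, where $C_0=2^{28}$.
\end{minipage}}
\caption{The \tz~algorithm.}
\label{ALGO}
\end{center}
\end{figure*}

\section{Trimmed Sequential Zooming}
The algorithm is given in Figure \ref{ALGO}. It maintains a window $[c-x,c+x]$ that should contain the $r$ lowest top arms and the $r$ highest bottom arms. In each round it samples every arm to an accuracy proportional to $x$ plus its distance from $c$. It then tries to halve the window, using order statistics that $r-1$ misleading arms cannot pull too far inward. If they are too far apart, it halves $r$ instead. A run cannot continue forever without sampling: after a zoom, the arm attaining $U$ is within $x$ of $c$, so Step (2) pulls it once $x$ is small.

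A round can fail only if $r$ arms mislead the player together. Each arm may therefore be wrong with probability about $e^{-B/(rH)}$, which divides the cost of the round by $r$. No arm is ever deactivated. When $r$ is halved, all arms are brought up to the new confidence level, and the costs of these corrections form a geometric series. All proofs are in the appendix.

\begin{theorem}\label{upper}
{\it Let $B\ge H$. With probability at least $1-e^{-B/H}$, \tz~outputs the top $M$ arms after at most $1+\log_2(K/g)$ rounds and}
$$C_0\,(B\Lambda+H\log K)$$
{\it pulls. In particular, it is $B$-calibrated. Moreover, $\E[\T]\le3C_0(B\Lambda+H\log K)$.}
\end{theorem}

Interrupting the algorithm gives fixed-budget guarantees. Part (ii) below tries decreasing confidence levels until a run finishes, in the spirit of \cite{balagopalan}.

\begin{corollary}\label{budget}
{\it (i) For any $z\ge1$, run \tz~with $B=T/(2C_0z)$ for at most $T$ pulls. On every instance with $\Lambda\le z$,}
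$$\PP(\J\ne[M])\le2K\ex{-\frac{T}{2C_0zH}},$$
{\it and the factor $2K$ can be dropped if $T\ge2C_0H(z\vee\log K)$.}

{\it (ii) Let $f:[1,\infty)\to[1,\infty)$ be nondecreasing with $\int_1^\infty du/f(u)\le1$, for example $f(u)=u\log^2(eu)$. There is an algorithm with budget $T$, using no information on the instance, such that on every instance}
$$\PP(\J\ne[M])\le2K\ex{-\frac{T}{4C_0f(2\Lambda)H}} .$$
\end{corollary}

A wrong guess of $z$ in (i) is detected: outside an event of the stated probability, the run is either correct or interrupted. One may thus run (i) with a constant $z$ on half of the budget, and run \ns~on the other half after an interruption. Since $H\le C_pH(p)$, this retains \eqref{nsbound}, up to constants, on all instances.

We now evaluate the index in three environments.
\begin{itemize}
\item[{\bf 1}] {\bf Similar top arms:} $\mu_1-\mu_M\le\mu_M-\mu_{M+1}$, and the bottom arms are arbitrary. This covers both regimes of \cite{nsar}.
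\item[{\bf 2}] {\bf Two-sided competition:} $m(\Delta_{(k)})\ge\gamma\log^2k$ for all $k$, where $\gamma>0$.
\item[{\bf 3}] {\bf Random means:} the means are drawn independently from a log-concave density on $[0,1]$, such as the uniform density or the beta densities used in \cite{nsar}.
\end{itemize}

\begin{proposition}\label{regimes}
{\it The index obeys the bounds below. In Regime 3, for each $\eta\in(0,1)$, the bound holds with probability at least $1-\eta$ over the means, and $C_\eta$ depends only on $\eta$.}
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}
\hline
{\bf Regime 1}&{\bf Regime 2}&{\bf Regime 3}\\
\hline
$7+\frac{\log K}{M}$ & $\oo\big(1+\frac1\gamma\big)$ & $C_\eta\big(1+\frac{\log K}{M_*}\big)$\\
\hline
\end{tabular}
\end{center}
\end{proposition}
\vspace{4pt}

For example, if $M\ge\log K$, the single choice $z=8$ gives error $2K\exp(-\Omega(T/H))$ on all of Regime 1, with no knowledge of the number of competitive arms.

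\section{Lower Bounds}
The index cannot be improved on any individual instance, even by an algorithm designed to be fast on that instance.

\begin{theorem}\label{lower}
{\it Consider a Bernoulli instance with means in $[1/3,2/3]$, and let $B\ge400H$. On this instance, every $B$-calibrated algorithm satisfies}
$$\E[\T]\ge2^{-16}B(\Lambda-9).$$
\end{theorem}

The proof uses calibration only on the given instance and on instances that differ from it in at most $K^{1/3}$ arms. The next result concerns algorithms with a fixed budget that only have to work in Regime 1. It shows that Corollary \ref{budget} is tight there.

\begin{theorem}\label{price}
{\it (i) For all $1\le M<K$, the price of adaptation of Regime 1 is}
$$\Theta\left(1+\frac{\log K}{M}\right).$$

{\it (ii) Fix $M$ and a nondecreasing $f:[1,\infty)\to[1,\infty)$. The following are equivalent:}
\begin{itemize}
\item[(a)] {\it There is a constant $D$ such that, for all $K>M$ and all $T$, some algorithm with budget $T$ has error at most $2K\exp(-T/(Df(\Lambda)H))$ on every instance.}
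\item[(b)] {\it $\int_1^\infty du/f(u)<\infty$.}
\end{itemize}
{\it Condition (b) remains necessary if (a) is restricted to Regime~1 and $2K$ is replaced by any function of $K$.}
\end{theorem}

Thus, with a fixed budget and no bound on $\Lambda$, the factor $\Lambda\log^2(e\Lambda)$ is attainable and the factor $\Lambda\log(e\Lambda)$ is not. Finally, the advantage over \ns~does not come from a weakness of the bound \eqref{nsbound}.

\begin{proposition}\label{fixed}
{\it Let $K\ge M+2$. For every $p$, and more generally for every positive nonincreasing schedule with $\sum_{k\ge2}w_k\le1$, there is a Bernoulli instance in Regime 1 on which the error $e_T$ of \ns~satisfies}
$$\limsup_{T\to\infty}\frac1T\log\frac1{e_T}\le\frac{96}{H\log\frac{K+1}{M+2}} .$$
\end{proposition}

For $\log K\le M\le\sqrt K$, every such schedule therefore pays $\Omega(\log K)$ in Regime 1, while \tz~pays $\oo(1)$. This contrasts with $M=1$, where a fixed schedule is asymptotically optimal \cite{khair}.

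\section{Conclusion}
The cost of not knowing the complexity in $M$-best-arm identification is given, up to constants, by the index $\Lambda$. The familiar factor $\log K$ requires competition that is one-sided across many scales, and it vanishes when about $\log K$ arms lie close to the boundary on each side. Our results concern orders only. The constants were chosen to keep the proofs short and are far too large for practice, and we report no experiments. Sharp constants remain open, as does the exact order of the infimum in \eqref{main} when $\Lambda$ is bounded, where we show only that it is $\oo(B)$.

\section{Appendix}
\begin{fact}\label{hoeff}(Hoeffding's inequality)
{\it The average $\mh_{i,n}$ of the first $n$ rewards of arm $i$ satisfies $\PP(n(\mh_{i,n}-\mu_i)^2>y)\le2e^{-2y}$ for all $y>0$.}
\end{fact}

\begin{fact}\label{com}(Change of measure \cite[Lemma 1]{kaufmann})
{\it Let $\mu,\nu\in(0,1)^K$ be Bernoulli instances, let $n_j$ be the expected number of pulls of arm $j$ under $\mu$, and let $\mathcal A$ be an event determined when the algorithm stops. Then}
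\begin{align*}
\sum_jn_j\,\kl(\mu_j,\nu_j)&\ge\kl(\PP_\mu(\mathcal A),\PP_\nu(\mathcal A))\\
&\ge\PP_\mu(\mathcal A)\log\frac1{\PP_\nu(\mathcal A)}-\log2 .
\end{align*}
\end{fact}
We also use $\kl(u,v)\le(u-v)^2/(v(1-v))$, and we write $n_{[1]}\ge\cdots\ge n_{[K]}$ for the numbers $n_j$ in decreasing order.

\section*{Proof of Theorem \ref{upper}}
We ignore the safeguard until the end of the proof.

{\bf Step 1: The good event.} Draw all reward sequences in advance. Let $\mathcal G$ be the set of numbers $n_02^j$ with $1\le 2^j\le2^{19}K^2$ and $j$ an integer. Then $\abs{\mathcal G}\le20+2\log_2K\le11K$. Put
$$\Y_i:=\max_{n\in\mathcal G}n(\mh_{i,n}-\mu_i)^2,\qquad y_r:=\frac B{2rH}+4\log K .$$
Let $\mathcal E$ be the event that, for every $r\in[K]$, fewer than $r$ arms have $\Y_i>y_r$. The $\Y_i$ are independent, so Fact \ref{hoeff} gives
\begin{align*}
\PP(\mathcal E^c)&\le\sum_{r\ge1}K^r\left(22Ke^{-2y_r}\right)^r\\
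&=e^{-B/H}\sum_{r\ge1}(22K^{-6})^r\le e^{-B/H}.
\end{align*}
From now on we fix an outcome in $\mathcal E$. Rank the arms by decreasing $\Y_i$, breaking ties once and for all. In a round with trimming level $r$, call the first $r-1$ arms {\it faulty} and the others {\it regular}. Regular arms have $\Y_i\le y_r$.

{\bf Step 2: Two invariants.} We show by induction that at the start of every round
\begin{align}
[\mu_{M+r},\mu_{M+1-r}]&\subseteq[c-x,c+x],\label{I1}\\
h(x)/256&\le\hh\le4H.\label{I2}
\end{align}
Both hold initially, as $h(1/2)\le4K$ and $K\le H$. Assume them at the start of a round.

By \eqref{I1}, the $2r$ arms $M+1-r,\ldots,M+r$ have gaps at most $2x$. Hence
\begin{align}\label{basic}
x\ge g/2\qquad\text{and}\qquad\kappa(x)\ge r/2 .
\end{align}
Let $u_i:=x+\abs{\mu_i-c}$. The gap $\Delta_i$ is the distance from $\mu_i$ to a point of the window, so $\Delta_i\le u_i\le\Delta_i+2x$ and
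\begin{align}\label{ui}
x\vee\Delta_i\le u_i\le3(x\vee\Delta_i).
\end{align}
By \eqref{I2} and \eqref{basic}, we have $\hh x^2\ge1/512$ and $x^{-2}\le2H\le2B$. Any count produced by a doubling in this round is therefore less than
$$2\ell/x^2\le578(1024+8\log K)B\le2^{19}K^2n_0 ,$$
so all counts stay in $\mathcal G$.

Since $\hh\le4H$, we have $\ell\ge17^2y_r$. After Step (2) of the algorithm, a regular arm thus satisfies
$$\abs{\mh_i-\mu_i}\le\sqrt{\Y_i/\N_i}\le\widehat u_i/17,\quad \widehat u_i:=x+\abs{\mh_i-c}.$$
As $\abs{\widehat u_i-u_i}\le\abs{\mh_i-\mu_i}$, it follows that
\begin{align}\label{acc}
\abs{\mh_i-\mu_i}\le\frac{u_i}{16},\qquad \frac{15}{16}u_i\le\widehat u_i\le\frac{17}{16}u_i .
\end{align}
The first bound says that $\phi_-(\mu_i)\le\mh_i\le\phi_+(\mu_i)$, where
$$\phi_\pm(v):=v\pm(x+\abs{v-c})/16 .$$
Both maps are increasing, and they move points of the window by at most $x/8$.

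{\it Preservation of \eqref{I2}.} By \eqref{basic}--\eqref{acc}, the updated estimate satisfies
$$\hh\le(16/15)^2h(x)+(r-1)/x^2\le4h(x)\le4H .$$
For the lower bound, consider $\sum_iu_i^{-2}$, which is at least $h(x)/9$. The faulty arms contribute at most $r/x^2$. At least $r$ regular arms lie in the window, and they contribute at least $r/(4x^2)$. The regular arms therefore carry at least a fifth of the sum, and
$$\hh\ge(16/17)^2h(x)/45\ge h(x)/64\ge h(x/2)/256 .$$
So \eqref{I2} holds in the next round, whether or not $x$ is halved.

{\it Preservation of \eqref{I1}.} This is clear when $r$ is halved. Suppose the algorithm zooms. Among the arms $1,\ldots,M+1-r$, at least $M+2-2r$ are regular. Hence $U\ge\phi_-(\mu_{M+1-r})\ge\mu_{M+1-r}-x/8$. Symmetrically, $V\le\mu_{M+r}+x/8$. Since $U-V\le3x/4$, the new window contains $[V-x/8,U+x/8]$. This completes the induction.

{\bf Step 3: Correctness.} By \eqref{basic} there are at most $\log_2(1/g)$ zooms, and $r$ is halved at most $\log_2K$ times. This gives the bound on the number of rounds. In the last round $r=1$, so all arms are regular. Top arms then have $\mh_i\ge\mu_M-x/8$, and bottom arms have $\mh_i\le\mu_{M+1}+x/8$. If the output were wrong, some bottom arm would have $\mh_i\ge U$ and some top arm would have $\mh_i\le V$. This would give $U-V<x/4$, contrary to the stopping rule.

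{\bf Step 4: The trimming level follows $m$.} We claim that the algorithm zooms in any round with $m(x/8)\ge3r$. In such a round, at most $M-3r$ arms have means above $v:=\mu_{M+1}+x/8$. Hence at most $M-2r-1$ arms have empirical means above $\phi_+(v)$. As $\abs{v-c}\le9x/8$,
$$U\le\phi_+(v)\le\mu_{M+1}+33x/128 .$$
Symmetrically, $V\ge\mu_M-33x/128$. So $U-V<3x/4$, as claimed.

For each value $r$ taken by the trimming level, let $\xi_r$ be the radius in the first round that uses it. Then
\begin{align}\label{track}
m(\xi_r/8)<6r .
\end{align}
For the initial value this holds because $m\le M_*<4r$. For any other value, the preceding round had level $2r$ and radius $\xi_r$ and did not zoom.

{\bf Step 5: Counting the pulls.} Let $x_t,r_t,\ell_t$ be the values used in round $t$, and put
$$W_i:=\max_t\frac{\ell_t}{(x_t\vee\Delta_i)^2}.$$
Suppose the last doubling of arm $i$ takes its count from $n$ to $2n$ in round $t$, so that $n(x_t+\abs{\mh_{i,n}-c})^2<\ell_t$.

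If the arm is regular in that round, then $\sqrt n\,u_i\le\sqrt{\ell_t}+\sqrt{\Y_i}\le\frac{18}{17}\sqrt{\ell_t}$, and $2n\le3W_i$ by \eqref{ui}. If it is faulty, let $j<r_t$ be its rank in Step 1. Then $\Delta_{M+j}\le2x_t$ by \eqref{I1}, so $2n\le2\ell_t/x_t^2\le8W_{M+j}$. Different arms have different ranks, and $Kn_0\le2B$. Thus
$$\T\le2B+11\sum_iW_i .$$
By \eqref{I2},
$$W_i\le17^2\Big(512B\max_t\omega_{i,t}+\frac{4\log K}{\Delta_i^2}\Big),$$
where
$$\omega_{i,t}:=\frac1{r_t\,h(x_t)\,(x_t\vee\Delta_i)^2}.$$
Fix $i$ and $t$, and write $r=r_t$. Note that $x_t\le\xi_r$.

{\it Case $\Delta_i>\xi_r/8$.} Here $x_t\vee\Delta_i\ge(\xi_r\vee\Delta_i)/8$ and $h(x_t)\ge h(\xi_r)$, so
$$\omega_{i,t}\le\frac{64}{r}\cdot\frac{(\xi_r\vee\Delta_i)^{-2}}{h(\xi_r)} .$$
The right side sums to $64/r$ over $i\in[K]$, and then to at most $128$ over $r\in\{1,2,4,\ldots\}$.

{\it Case $\Delta_i\le\xi_r/8$.} Here $m(\Delta_i)<6r$ by \eqref{track}. Also $h(x)(x\vee\Delta_i)^2\ge\kappa(\Delta_i)$ for every $x$: use the monotonicity of $\kappa$ if $x\ge\Delta_i$, and that of $h$ otherwise. Hence
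$$\omega_{i,t}\le\frac6{m(\Delta_i)\kappa(\Delta_i)} .$$

The two cases give $\sum_i\max_t\omega_{i,t}\le128+6(\Lambda-1)\le128\Lambda$. Therefore
\begin{align*}
\T&\le2B+11\cdot17^2\,(2^{16}B\Lambda+4H\log K)\\
&\le C_0(B\Lambda+H\log K).
\end{align*}
By \eqref{indexbound} and $H\le B$, the safeguard is not triggered on $\mathcal E$. Since $Be^{-B/H}\le H/e$, the contribution of $\mathcal E^c$ to $\E[\T]$ is at most $2C_0H(1+\log K)/e\le2C_0H\log K$. \hfill$\square$

\section*{Proof of Corollary \ref{budget}}
A run whose input is below $K$ is skipped, and an arbitrary set is returned if no run finishes.

(i) If $T\ge2C_0H(z\vee\log K)$, then $B\ge H$ and $C_0(B\Lambda+H\log K)\le T$, so Theorem \ref{upper} applies. Otherwise the bound with the factor $2K$ exceeds one.

(ii) For $j=1,\ldots,\lceil\log_2(2+\log K)\rceil$, run \tz~on fresh samples with input $B_j$ for at most $T_j$ pulls, where
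$$B_j:=\frac{T}{4C_0f(2^j)},\qquad T_j:=\frac{2^{j-1}T}{f(2^j)}=2^{j+1}C_0B_j .$$
Return the output of the first run that stops in Step (5). The budget is respected, since $\sum_jT_j\le T\int_1^\infty du/f(u)$.

Let $q:=\lceil\log_2\Lambda\rceil\ge1$, so that $\Lambda\le2^q<2\Lambda$. We may assume $B_q\ge H\log(2K)$, as the claimed bound exceeds one otherwise. Then $B_j\ge B_q\ge H$ for all $j\le q$. With probability at least $1-qe^{-B_q/H}$, the conclusion of Theorem \ref{upper} holds for all of these runs, so none returns a wrong set. Run $q$, if reached, then finishes because $C_0(B_q\Lambda+H\log K)\le T_q$. It remains to note that $q\le2K$ and $f(2^q)\le f(2\Lambda)$. \hfill$\square$

\section*{Proof of Proposition \ref{regimes}}
We use the following observation here and below. If $k$ arms have gaps in an interval $[y,2y]$, each of them has $\kappa(\Delta_i)\ge k/4$. Hence
\begin{align}\label{shell}
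\sum_{i:\,y\le\Delta_i\le2y}\frac1{m(\Delta_i)\kappa(\Delta_i)}\le4 .
\end{align}

{\it Regime 1.} The gaps in $[g,2g]$ contribute at most $4$ to \eqref{index}, and they include those of all top arms. If $\Delta_{(k)}>2g$, then $a(\Delta_{(k)})=M$ and $\kappa(\Delta_{(k)})\ge M$. Such indices with $k\le2M$ contribute at most $2$. For $k>2M$ we also have $b(\Delta_{(k)})\ge M$, so these contribute at most $\sum_{k=2}^K1/(Mk)\le(\log K)/M$.

{\it Regime 2.} Use \eqref{indexbound} and $\sum_{k\ge2}1/(k\log^2k)<\infty$.

{\it Regime 3.} Let $G$ be the survival function of the density. The survival function of a log-concave density is log-concave \cite{bagnoli}. The values $G(\mu_i)$ are uniform order statistics, so we may write $G(\mu_i)=S_i/S_{K+1}$, where $S_0=0$ and the $S_i$ are partial sums of i.i.d.\ standard exponentials. As $j\ge1$ ranges over its admissible values, each of
$$\frac{S_j}{j},\qquad\frac{S_M-S_{M-j}}{j},\qquad\frac{S_{M+1+j}-S_{M+1}}{j}$$
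is a sequence of running averages of i.i.d.\ exponentials. By the strong law of large numbers, an infinite sequence of this kind has a positive infimum and a finite supremum almost surely. So there is an $R\ge1$, depending only on $\eta$, such that all these ratios lie in $[1/R,R]$ with probability at least $1-\eta/2$. We work on this event.

Let $a=a(\Delta_{(k)})$ and $b=b(\Delta_{(k)})$. Suppose $a\le b$, so that $b\ge k/2$. We claim that
\begin{align}\label{logc}
m(\Delta_{(k)})=a\ge\frac{\min\{M_*,k\}}{8R^4}.
\end{align}
This is clear if $a=M$ or $b=1$. Otherwise $\Delta_{M-a}>\Delta_{M+b}$, so the interval $[\mu_M,\mu_{M-a}]$ is longer than $[\mu_{M+b},\mu_{M+1}]$ and lies to its right. The convex nondecreasing function $-\log G$ increases at least as much over the former as over the latter. Thus $S_{M-a}/S_M\le S_{M+1}/S_{M+b}$, and
$$\frac{R^2a}M\ge1-\frac{S_{M-a}}{S_M}\ge1-\frac{S_{M+1}}{S_{M+b}}\ge\frac{b-1}{R^2(M+b)} .$$
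Since $b\ge2$, this gives $a\ge\min\{M,b\}/(4R^4)$, which implies \eqref{logc}.

The indices with $a>b$ are handled by reflecting the means about $1/2$ and replacing $M$ by $K-M$, on a second event of probability at least $1-\eta/2$. By \eqref{indexbound},
$$\Lambda\le1+8R^4\sum_{k=1}^K\Big(\frac1{k^2}+\frac1{kM_*}\Big),$$
which has the stated form. \hfill$\square$

\section*{Proof of Theorem \ref{lower}}
Let $\mu$ be the given instance, and assume $\E_\mu[\T]=\sum_jn_j<\infty$. Call $k\in[K]$ {\it useful} if $\Delta_{(k)}\ge2g$ and $m(\Delta_{(k)})^3\le k$. By \eqref{shell}, the other indices contribute at most $4+\sum_kk^{-4/3}\le8$ to the sum in \eqref{index}. The useful indices therefore contribute at least $\Lambda-9$.

Fix a useful $k$, and put $x=\Delta_{(k)}\le1/3$ and $s=m(x)$. We may assume $a(x)=s\le b(x)$. The other case follows by reflecting the rewards about $1/2$ and complementing the output.

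{\bf Step 1: A family of alternatives.} The interval $(\mu_{M+1}+x/2,\ \mu_{M+1}+3x/4)$ contains at most $s$ means. It thus has an open subinterval $(\alpha,\beta)$ that contains no mean and has length at least $x/(4(s+1))\ge x/(8s)$. Let $s'$ be the number of top arms with means at most $\alpha$. Then $1\le s'\le s$, where the first inequality holds because $g\le x/2$.

Let $S$ be any set of $s'$ bottom arms with gaps at most $x$. Define $\nu$ by raising their means to $\beta$. In $\nu$, exactly $M$ arms have means at least $\beta$, and all others have means at most $\alpha$. Its top set is therefore unique and differs from $[M]$. Its gaps satisfy the following bounds, where top, bottom, and $\Delta_j$ refer to $\mu$.
\begin{itemize}
\item A bottom arm $j\notin S$ has gap at least $\beta-\mu_j\ge\Delta_j\vee(x/2)$.
\item A top arm with $\Delta_j>x$ has gap at least $\mu_j-\alpha\ge\Delta_j-3x/4\ge\Delta_j/4$.
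\item Each of the remaining arms, of which there are at most $2s$, has gap at least $\beta-\alpha\ge x/(8s)$.
\end{itemize}
Since $s^3\le k\le\kappa(x)$, the complexity of $\nu$ satisfies
$$H_\nu\le16h(x)+128s^3/x^2\le144h(x)\le B .$$

{\bf Step 2: Many arms are pulled often.} For $j\in S$ we have $\beta-\mu_j\le7x/4$ and $\beta\in[1/3,11/12]$. Hence $\kl(\mu_j,\beta)\le41x^2$. Let $\mathcal A=\{\J=[M]\}$. By calibration, $\PP_\mu(\mathcal A)\ge1/2$ and $\PP_\nu(\mathcal A)\le\exp(-B/(144h(x)))$. Fact \ref{com} and $B\ge400h(x)$ give
$$41x^2\sum_{j\in S}n_j\ge\frac B{288h(x)}-\log2\ge\frac B{576h(x)} .$$
Since $41\cdot576<2^{15}$, every such set $S$ contains an arm with
$$n_j\ge F_k:=\frac{2^{-15}B}{m(x)\kappa(x)} .$$
So fewer than $s$ of the $b(x)$ eligible arms have $n_j<F_k$. The number of arms with $n_j\ge F_k$ is then at least
$$b(x)-s+1\ge k-2s+1\ge k/2 .$$
The last inequality holds for $s=1$ because $k\ge2$, and for $s\ge2$ because $k\ge s^3\ge4s$. We conclude that $n_{[\lceil k/2\rceil]}\ge F_k$.

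Summing over the useful indices gives
$$2\,\E_\mu[\T]\ge\sum_{k\text{ useful}}F_k\ge2^{-15}B(\Lambda-9),$$
which is the claim. \hfill$\square$

\section*{Proof of Theorem \ref{price}}
The upper bound in (i) follows from Corollary \ref{budget}(i) and Proposition \ref{regimes}. For the implication from (b) to (a), apply Corollary \ref{budget}(ii) to a sufficiently large multiple of $u\mapsto f(1\vee(u/2))$. We turn to the lower bounds, and fix an algorithm with budget $T$.

{\bf Step 1: Instances with equal top means.} Let $K\ge2M$ and $d_j:=j/(4K)$. As in \cite{carpentier}, take the reference instance $\mu_j=1/2-d_j$. For $2M\le k\le K$, choose the $2M$ arms of $[k]$ with the smallest $n_j$. Each of them has $n_j\le n_{[k-2M+1]}$. Split them into two sets of size $M$. One of the two, say $S$, has $\PP_\mu(\J=S)\le1/2$. Let $\nu^k$ be obtained by raising the means in $S$ to $1/2+d_k$. This instance is in Regime 1. Denote its complexity, index, and error probability by $H_k$, $\Lambda_k$, and $e_k$.

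In $\nu^k$, an arm $j\notin S$ has gap $d_k+d_j$, and all arms of $[k]$ have gaps in $[d_k,2d_k]$. Hence
$$H_k\le16K^2\Big(\frac M{k^2}+\sum_{j\ge1}\frac1{(k+j)^2}\Big)\le\frac{24K^2}k .$$
At the gap of an arm $j>k$ we have $m=M$ and $\kappa\ge j$. Together with \eqref{shell}, this gives
$$\Lambda_k\le v_k:=5+\frac{\log(K/k)}M .$$
For $j\in S$ we have $\kl(\mu_j,1/2+d_k)\le\frac{64}3d_k^2=\frac{4k^2}{3K^2}$. Fact \ref{com} with $\mathcal A=\{\J\ne S\}$ yields
$$\log\frac1{4e_k}\le\frac{8Mk^2}{3K^2}\,n_{[k-2M+1]} .$$
Multiplying by $H_k/(Mk)$ and summing, we obtain
\begin{align}\label{kraft}
\sum_{k=2M}^K\frac{H_k}{Mk}\log\frac1{4e_k}\le64T .
\end{align}

Now let $F$ be positive and nondecreasing. Suppose that for every $T$ some algorithm has error at most $A\exp(-T/(F(\Lambda)H))$ throughout Regime 1, with $A$ independent of $T$. Substitute this in \eqref{kraft}, divide by $T$, and let $T\to\infty$. The instances may change with $T$, but the bounds on $H_k$ and $\Lambda_k$ do not. We get
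\begin{align}\label{kraft2}
\sum_{k=2M}^K\frac1{Mk\,F(v_k)}\le64 .
\end{align}

{\bf Step 2: Proof that (a) implies (b).} Take $F=Df$. Since $v_{k-1}-v_k\le2/(Mk)$ and $F$ is nondecreasing, \eqref{kraft2} gives
$$\int_5^{v_{2M}}\frac{du}{F(u)}\le128 .$$
Letting $K\to\infty$ proves (b).

{\bf Step 3: The lower bound in (i).} Let $z$ be admissible in the definition of the price. If $K\ge2M$, then \eqref{kraft2} with $F\equiv z$ gives
\begin{align}\label{zlog}
z\ge\frac{\log(K/(2M))}{64M}.
\end{align}
We also claim that $z\ge3/64$ for all $M$. The proof uses only instances with two distinct means, which remain in Regime 1 under reflection, so we may assume $M\le K/2$. Take a reference instance in which the first $M-1$ arms have mean $3/4$ and the others have mean $1/2$. Among the latter, the two least pulled have $n_j\le T/(K-M)\le2T/K$. For one of these two, the output is $\{1,\ldots,M-1,j\}$ with probability at most $1/2$. Raise its mean to $3/4$. The new instance has $H=16K$, and $\kl(1/2,3/4)\le1/3$. By Fact \ref{com}, its error is at least
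$$\frac14\ex{-\frac{4T}{3K}}=\frac14\ex{-\frac{64T}{3H}} .$$
Letting $T\to\infty$ proves the claim. As $\log(2M)\le M$, the claim and \eqref{zlog} give $z=\Omega(1+(\log K)/M)$. When $K<2M$, the claim alone suffices. \hfill$\square$

\section*{Proof of Proposition \ref{fixed}}
We single out one round, as is done for $M=1$ in \cite{khair}. Since $\sum_{k=M+2}^K1/k\ge\log\frac{K+1}{M+2}$, there is a $k\in\{M+2,\ldots,K\}$ with
$$kw_k\le1\Big/\log\frac{K+1}{M+2}.$$
Let $\varepsilon=1/(16\sqrt K)$. Let $\nu$ have $M$ arms of mean $1/2+\varepsilon$, $k-M$ arms of mean $1/2$, and $K-k$ arms of mean $1/4$. It lies in Regime 1, and $H\le k/\varepsilon^2+16K\le2k/\varepsilon^2$.

Let $\mu$ be obtained from $\nu$ by lowering one top arm, say arm~1, to $1/2-2\varepsilon$. The $M$-th and $(M+1)$-th largest means of $\mu$ both equal $1/2$. So, as $T\to\infty$, the empirical gaps under $\mu$ tend to $1/4$ for the arms of mean $1/4$, to $2\varepsilon$ for arm 1, and to at most $\varepsilon$ for the others. This remains true as arms of mean $1/4$ are removed. With probability tending to one, \ns~therefore rejects those arms first and then rejects arm 1 in the round with $k$ active arms. Call this event $\mathcal A$. Under $\nu$, it implies an error.

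By the end of that round, arm 1 has been pulled at most $Tw_k+1$ times, and $\kl(\mu_1,\nu_1)\le48\varepsilon^2$. Applying Fact \ref{com} to the algorithm stopped at that time gives
$$\limsup_{T\to\infty}\frac1T\log\frac1{\PP_\nu(\mathcal A)}\le48w_k\varepsilon^2\le\frac{96kw_k}H ,$$
and the choice of $k$ completes the proof. \hfill$\square$

\end{document}
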